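# Shannon Sampling of Nonlinear Classes at Twice the Entropy Rate

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

In the Shannon theorem the sampling rate is set by the bandwidth. In learning theory the number of samples is set by the covering numbers of a hypothesis class, which need not be linear [5]. Smale and Zhou [23] brought the two subjects together for linear spaces spanned by a kernel with known centers. Their error bounds depend on a constant measuring the richness of the data, which they estimate when the samples are sufficiently dense.

We show that covering numbers govern the sampling rate too. To any bounded class $\mathcal M$ of band-limited functions on $\mathbb R^n$ we attach an entropy rate $d(\mathcal M)$, which counts its degrees of freedom per unit volume. Our main result is that every set of density greater than $2d(\mathcal M)$, after an arbitrarily small perturbation, determines all functions of $\mathcal M$ from their point values. The reconstruction is stable under noise, uniformly over $\mathbb R^n$.

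No linear, algebraic or parametric structure is assumed. The bandwidth does not enter the condition, so the density may be far below the Nyquist rate. The factor 2 cannot be lowered.

The result comes from a transversality theorem in infinite volume. Among sets of density $D$, those on which a nonzero function from a class of rate $d$ vanishes behave like a subset of codimension at least $D-d$ per unit volume. This has two further consequences for linear sampling. A single set provides rich data for all sufficiently sparse choices of centers. Above the Nyquist rate, the sampling sets within bounded distance of a given set form a contractible space.

These are existence theorems. We do not give a fast reconstruction algorithm, and we do not optimize the Hölder exponent in the error estimate.

## §2. Motivating Examples

Write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and call the support of $\hat f$ the *spectrum* of $f$. The Nyquist density of a compact set $S\subset\mathbb R^n$ is $\nu(S)=|S|/(2\pi)^n$.

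A *filter* is a nonzero real function $\psi\in L^1(\mathbb R^n)$ such that $\hat\psi$ has compact support and is real analytic outside a compact set of measure zero. The Fejér kernel, the raised cosine pulse and the Airy pattern of a circular lens are filters. The rates quoted below are established in Section 7.

**Example 1** (unknown centers). *Let $f=\sum_{t\in\bar t}a_t\psi(\cdot-t)$ with $|a_t|\le1$. The set $\bar t$ is unknown, except that it has at most $\rho$ points per unit volume on all cubes beyond a fixed size. The entropy rate is at most $(n+1)\rho$. Any density above $2(n+1)\rho$ therefore suffices, however sharp the filter.*

**Example 2** (an image with edges). *A planar scene is a sum of small triangles, at most $\rho$ per unit area, with unknown vertices and grey levels. It is seen through a lens. Each triangle has seven parameters, and any density above $14\rho$ suffices to determine the blurred image.*

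**Example 3** (digital signals). *The functions $\sum_{t\in\mathbb Z^n}\pm\psi(\cdot-t)$ form a class of rate zero. Samples of arbitrarily low density suffice.*

**Example 4** (loss of phase). *Only $|f|^2$ is observed, where $f$ is complex, bounded by one, and has spectrum in a cube $S$. The Nyquist density of $|f|^2$ is $2^n\nu(S)$. Any density above $4\nu(S)$ suffices to determine $|f|^2$, in every dimension.*

## §3. Covering Numbers and Sampling

Let $Q(p,L)$ be the closed cube with center $p$ and side $L$. A family $\bar z$ of points of $\mathbb R^n$ is *relatively separated* if the number of its points in a unit cube is bounded. Its lower density is
$$D^-(\bar z)=\liminf_{L\to\infty}\ \inf_p\ L^{-n}\,\#\big(\bar z\cap Q(p,L)\big).$$
The upper density $D^+$ is defined with $\limsup$ and $\sup$. We put $\|g\|_{\bar z}=\sup_{z\in\bar z}|g(z)|$.

Let $PW_S$ be the space of $L^2$ functions with spectrum in $S$. A relatively separated family $\bar z$ is a *sampling set* for $PW_S$ if $\|f\|_2^2\le C\sum_{z\in\bar z}|f(z)|^2$ on this space. The classical limitation on linear sampling is the following.

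**Theorem** (Landau [14]). *A sampling set for $PW_S$ has $D^-(\bar z)\ge\nu(S)$.*

Landau assumes that $\bar z$ is separated. The general case follows by a small perturbation, using (8.1) below. Sampling sets with density close to $\nu(S)$ exist; see [4, 18]. For $n\ge2$ no density is by itself sufficient, since all the points may lie in the zero set of one function. See the discussion in [20].

We now turn to nonlinear classes.

**Standing Hypothesis 1.** *A class is a nonempty, uniformly bounded set of real continuous functions on $\mathbb R^n$ whose spectra lie in a common ball $|\xi|\le\tau$, where $\tau\ge1$.*

Let $\mathcal N(\mathcal M,Q,\delta)$ be the least number of elements of $\mathcal M$ needed to approximate every element of $\mathcal M$ within $\delta$, uniformly on $Q$.

**Definition 1.** *The **entropy rate** of $\mathcal M$ is*
$$d(\mathcal M)=\limsup_{c\to0+}\ \limsup_{L\to\infty}\ \sup_p\ \frac{\log\mathcal N\big(\mathcal M,Q(p,L),e^{-cL}\big)}{L^n\cdot cL}.\tag{3.1}$$

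The denominator is the volume times $\log(1/\delta)$, with $\delta=e^{-cL}$. Multiplying $\delta$ by a constant or a power of $L$ does not change $d$, because this is absorbed by changing $c$ by a factor close to one. In particular the approximating functions may be taken outside $\mathcal M$. Also
$$d(\mathcal M-\mathcal M)\le2d(\mathcal M),\qquad d(\mathcal M_1\cup\mathcal M_2)=\max\{d(\mathcal M_1),d(\mathcal M_2)\}.\tag{3.2}$$

Entropy per unit length goes back to Kolmogorov and Tikhomirov [12], and metric mean dimension [16] is a close relative. There $L$ tends to infinity before $\delta$ tends to zero. Section 9 shows that our theorems are false with that order of limits.

**Definition 2.** *A family $\bar z$ **controls** a class $\mathcal G$ if there are $A,h_0\ge1$ such that, for all $g\in\mathcal G$, $p\in\mathbb R^n$ and $h\ge h_0$,*
$$|g|\le e^{-Ah}\ \text{ on }\ \bar z\cap Q(p,Ah)\quad\Longrightarrow\quad|g(p)|\le e^{-h}.\tag{3.3}$$

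Thus an accuracy $\delta$ at one point needs only the samples within distance $O(\log(1/\delta))$. Choosing $h$ by $e^{-Ah}=\|g\|_{\bar z}$ when this norm is small, and using boundedness otherwise, we get
$$\|g\|_\infty\le C\|g\|_{\bar z}^{\alpha},\qquad g\in\mathcal G,\quad\alpha=1/A.\tag{3.4}$$

**Standing Hypothesis 2.** *The set $\bar x\subset\mathbb R^n$ is relatively separated.*

Let $\mathcal U$ be the Banach space of families $u=(u_x)_{x\in\bar x}$ in $\mathbb R^n$ with $\|u\|=\sup_x|u_x|_\infty<\infty$. The family $\bar x+u=(x+u_x)_{x\in\bar x}$ is relatively separated and has the same densities as $\bar x$. Our nonlinear Shannon theorem, proved in Section 6, is the following.

**Theorem 1.** *Let $\mathcal M$ be a class, let $r>0$, and suppose that*
$$D^-(\bar x)>2d(\mathcal M).$$
*Then there is $u\in\mathcal U$ with $\|u\|\le r$ such that $\bar z=\bar x+u$ controls $\mathcal M-\mathcal M$. In particular there are $C,\alpha>0$ with*
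$$\|f-f'\|_\infty\le C\|f-f'\|_{\bar z}^{\alpha}\qquad\text{for all }f,f'\in\mathcal M.\tag{3.5}$$
*If instead the $u_x$ are drawn independently and uniformly from $[0,r]^n$, then with probability one no two distinct functions of $\mathcal M$ agree on $\bar x+u$.*

A perturbation is needed, as the class $\{0,\sin\pi x_1\}$ and the set $\mathbb Z^n$ show. By (3.5), if the samples of $f^*\in\mathcal M$ carry errors of size at most $\sigma$, then every $f\in\mathcal M$ that fits them within $\sigma$ satisfies $\|f-f^*\|_\infty\le C(2\sigma)^\alpha$. Random noise can be reduced by resampling, as in [23].

**Corollary 1.** *Let $\bar z$ control $\mathcal M-\mathcal M$, and let $f^*\in\mathcal M$, $p\in\mathbb R^n$, $0<\delta<1$. Sample $f^*$ $k$ times at each of the $m\ge1$ points of $\bar z\cap Q(p,\log k)$, with independent mean zero errors bounded by $M$. Let $y_z$ be the averages, and put $s=M\sqrt{2\log(2m/\delta)/k}$. With confidence $1-\delta$ there is $f\in\mathcal M$ with $|f(z)-y_z|\le s$ at these points, and every such $f$ satisfies*
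$$|f(p)-f^*(p)|\le C(s+1/k)^\alpha.$$

Theorem 1 is a case of a statement in which the sampling set varies as well. For a nonempty bounded set $W\subset\mathcal U$, define $d(W)$ by (3.1), with the distance on $Q$ measured by $\max_{x\in\bar x\cap Q}|w_x-w'_x|_\infty$.

**Theorem 2** (transversality). *Let $\mathcal G$ be a class, let $W\subset\mathcal U$ be nonempty and bounded, let $r>0$, and suppose that*
$$D^-(\bar x)>d(\mathcal G)+d(W).$$

*(a) There is $v$ with $\|v\|\le r$ such that $\bar x+w+v$ controls $\mathcal G$ for every $w\in W$, with constants independent of $w$.*

*(b) Let the $v_x$ be independent and uniform on $[0,r]^n$. With probability one, no nonzero $g\in\mathcal G$ vanishes on any of the families $\bar x+w+v$, $w\in W$.*

**Remark.** *Take $\mathcal G=\mathcal M-f^*$ for a fixed $f^*\in\mathcal M$. Then density above $d(\mathcal M)$ almost surely distinguishes $f^*$ from all other members of $\mathcal M$. The factor 2 arises when one set must serve every $f^*$.*

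For a filter $\psi$, let $K_{\bar z,\bar t}$ be the matrix $(\psi(z-t))_{z\in\bar z,\,t\in\bar t}$. Following [23], we say that $\bar z$ provides *rich data* with respect to $\bar t$ if $K_{\bar z,\bar t}$ is bounded below on $\ell^2(\bar t)$. Invertibility of $K_{\bar t,\bar t}$ is a standing hypothesis in that paper. The next two theorems are proved in Section 8.

**Theorem 3.** *Let $\psi$ be a filter and $D^-(\bar x)>(n+1)\rho$. For all $u$ in a dense $G_\delta$ subset of $\mathcal U$, the family $\bar x+u$ provides rich data with respect to every set $\bar t$ such that $D^+(\bar t)\le\rho$ and $K_{\bar t,\bar t}$ is invertible on $\ell^2(\bar t)$.*

**Theorem 4.** *Let $S=-S$ be compact and $D^-(\bar x)>\nu(S)$. Let $\mathcal R$ be the set of $u\in\mathcal U$ for which $\bar x+u$ is a sampling set for $PW_S$. Then $\mathcal R$ is open and contractible. Every bounded finite dimensional subset of $\mathcal U$ can be moved into $\mathcal R$ by an arbitrarily small translation.*

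The closest earlier results concern classes of finite dimension. Sauer, Yorke and Casdagli [21] showed that more than $2d$ generic linear measurements separate the points of a set of box dimension $d$. Hunt and Kaloshin [11] obtained Hölder inverses in infinite dimensional ambient spaces. For point values, Sontag [24] proved that $2d+1$ generic samples suffice for an analytic family with $d$ parameters. Friz and Robinson [6] and Kukavica and Robinson [13] treated sets of functions of box dimension $d$, using $16d+1$ points. From these works we take the covering argument and the idea of passing to a derivative that has a simple zero.

Infinitely many degrees of freedom are treated in [8, 26], where an encoder acts on long blocks of the signal and is not restricted to point values. The principle that the "rate of innovation" should replace the bandwidth is due to Vetterli, Marziliano and Blu [25], who proved it for particular signals and kernels. For unions of subspaces see [17]. We know of no earlier theorem on point sampling of general nonlinear classes with a positive number of degrees of freedom per unit volume.

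## §4. Zeros of Band-Limited Functions

We would like to say that $|g|\le\delta$ at a random point with probability about $\delta$. This fails where $g$ is uniformly small, and it fails near multiple zeros. Any fixed loss in the exponent of $\delta$ would spoil the constant in Theorem 2. In this section we overcome both difficulties by choosing a suitable scale.

Throughout, $g\not\equiv0$ has spectrum in $|\xi|\le\tau$ and $\|g\|_\infty\le1$. Then $g$ is entire, and
$$|\partial^\beta g(x)|\le\tau^{|\beta|},\qquad|g(x+iy)|\le e^{\tau|y|},\qquad x,y\in\mathbb R^n.\tag{4.1}$$
The function $U=\log|g|$ is plurisubharmonic on $\mathbb C^n$ and nonpositive on $\mathbb R^n$. Its Laplacian $\Delta U$ is the sum of the positive measures $\Delta_jU$, where $\Delta_j=\partial_{x_j}^2+\partial_{y_j}^2$. See [10] for the basic facts on such functions. In Lemmas 1 and 2 the constants depend only on $n$ and $\tau$.

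**Lemma 1.** *Suppose that $h\ge4$ and $|g(0)|\ge e^{-h}$.*

*(a) With $L_k=2^kh$,*
$$\sum_{k\ge0}L_k^{-n-1}\int_{Q(0,3L_k)}|U(x)|\,dx\le C.$$

*(b) For $L\ge h$, the tube $\Omega_L=\{x+iy:\ x\in Q(0,3L),\ |y|_\infty\le2\}$ satisfies $\Delta U(\Omega_L)\le CL^n$.*

**Proof.** Let $P_\lambda(s)=\lambda/(\pi(\lambda^2+s^2))$. If $F$ is an entire function of one variable, of exponential type at most $\tau$ and bounded on $\mathbb R$, the Poisson inequality [15] says that
$$\log|F(s+ib)|\le\tau|b|+(P_{|b|}*\log|F|)(s),\qquad b\ne0.$$
It also applies to the vertical translates of $F$. Given real $b$ and $\lambda>|b|$, use it to pass from the origin to the line of height $(\lambda+b)/2$, and from that line to the line of height $b$. Since $P_a*P_{a'}=P_{a+a'}$, we obtain
$$\log|F(0)|\le\tau\lambda+\int_{\mathbb R}P_\lambda(s)\log|F(s+ib)|\,ds.\tag{4.2}$$

(a) For a unit vector $e\in\mathbb R^n$, apply (4.2) to $F(s)=g(se)$ with $b=0$ and $\lambda=h$. This gives
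$$\int_0^\infty\frac{|U(se)|}{h^2+s^2}\,ds\le\pi(\tau+1).$$
As $s^{n-1}(h+s)^{-n-1}\le(h^2+s^2)^{-1}$, polar coordinates yield
$$\int_{\mathbb R^n}|U(x)|(h+|x|)^{-n-1}dx\le C.$$
If $x\in Q(0,3L_k)$, then $h+|x|\le CL_k$. The sum of $L_k^{-n-1}$ over these $k$ is therefore at most $C(h+|x|)^{-n-1}$. This proves (a).

(b) Let $|y|_\infty\le2L$. Applying (4.2) in each variable in turn, with $\lambda=3L$, we find
$$-L\le U(0)\le3n\tau L+\int_{\mathbb R^n}\prod_jP_{3L}(x_j)\,U(x+iy)\,dx.$$
By (4.1), $U(x+iy)\le CL$ for all $x$. The product kernel has integral one and is at least $L^{-n}/C$ on $Q(0,4L)$. Hence
$$\int_{Q(0,4L)}|U(x+iy)|\,dx\le CL^{n+1},\qquad|y|_\infty\le2L.\tag{4.3}$$
Take a smooth $\chi\ge0$, supported in $(-2,2)$ and equal to one on $[-3/2,3/2]$. For fixed $j$ set
$$\Phi(x+iy)=\chi(y_j/L)\prod_{l\ne j}\chi(y_l/2)\prod_{l}\chi(x_l/L).$$
Then $\Phi=1$ on $\Omega_L$ and $|\Delta_j\Phi|\le CL^{-2}$. On the support of $\Phi$, the variable $y$ ranges over a set of measure at most $CL$. By (4.3),
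$$\Delta_jU(\Omega_L)\le\int U\,\Delta_j\Phi\le CL^{-2}\cdot L\cdot L^{n+1}=CL^n.$$
Summing over $j$ proves (b). □

For $z\in\mathbb R^n$, let $\Lambda(z)$ be the mass of $\Delta U$ in the closed ball of $\mathbb C^n$ with center $z$ and radius 2. Define
$$a_m(z)=-\log\max_{|\beta|\le m}|\partial^\beta g(z)|,\qquad m=0,1,\dots$$
This sequence is nonincreasing, and its first terms may be $+\infty$.

**Lemma 2.** *There is a constant $C_1$ such that, for every positive integer $q\ge C_1\Lambda(z)$,*
$$a_q(z)\le C_1\Big(1+\int_{x\in\mathbb R^n,\ |x-z|\le1/2}|U(x)|\,dx\Big).$$

**Proof.** We may assume $a_q(z)>0$. Take any finite $a$ with $0<a\le a_q(z)$, and put $s=e^{-a/q}<1$. For $\zeta\in\mathbb C^n$ with $|\zeta|\le s$, Taylor's series and (4.1) give
$$|g(z+\zeta)|\le\sum_{|\beta|\le q}\frac{e^{-a}}{\beta!}+\sum_{|\beta|>q}\frac{\tau^{|\beta|}s^q}{\beta!}\le(e^n+e^{n\tau})e^{-a}.$$
Let $M(t)$ be the mean of $U$ on the sphere in $\mathbb C^n$ with center $z$ and radius $t$. We have shown that $M(s)\le C-a$.

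Since $U$ is plurisubharmonic, $M(t)$ is convex in $\log t$. Green's formula gives $M(2)-M(1)\le C\Lambda(z)$. Thus
$$\frac{M(1)-M(s)}{a/q}\le\frac{M(2)-M(1)}{\log2}\le C'\Lambda(z).$$
If $q\ge2C'\Lambda(z)$, then $M(1)-M(s)\le a/2$, and so $a\le2C-2M(1)$.

The subharmonic function $U-\tau$ is nonpositive on the closed unit ball about $z$. The Poisson kernel of this ball is bounded below by some $\kappa>0$ at points within $1/2$ of the center. Therefore $U(x)-\tau\le\kappa(M(1)-\tau)$ at such points, whence $-M(1)\le(\tau+|U(x)|)/\kappa$. Averaging over real $x$ with $|x-z|\le1/2$ finishes the proof. □

**Proposition 1.** *Given $0<\varepsilon<1$, $0<c_0\le1$ and $N_0$, there are positive integers $q,I,J,h_1$ with the following property. Suppose that $h\ge h_1$, that $|g(p)|\ge e^{-h}$, and that $\bar z$ has at most $N_0$ points in each unit cube. Then there are*
$$L=2^kh\quad(0\le k<I),\qquad c=c_0\varepsilon^j\quad(0\le j<J),\qquad\delta=e^{-cL}\tag{4.4}$$
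*such that, with at most $\varepsilon L^n$ exceptions, every $z\in\bar z\cap Q(p,2L)$ with $|g(z)|\le\delta$ satisfies*
$$|\partial^\beta g(z)|\le\delta,\qquad|\partial_i\partial^\beta g(z)|\ge\delta^\varepsilon\tag{4.5}$$
*for some $|\beta|<q$ and some $1\le i\le n$.*

**Proof.** We may take $p=0$. There is $C_2$, depending only on $n,\tau,N_0$, such that for all $L\ge h\ge4$,
$$\#\big(\bar z\cap Q(0,2L)\big)\le C_2L^n,\qquad\sum_{z\in\bar z\cap Q(0,2L)}\Lambda(z)\le C_2L^n.$$
The second bound follows from Lemma 1(b), since the balls defining $\Lambda(z)$ lie in $\Omega_L$ and have bounded overlap.

Choose $q\ge3C_1C_2/\varepsilon$, then $J\ge3qC_2/\varepsilon$, and put $c_*=c_0\varepsilon^J$. For any $I$, Lemma 1(a) supplies $k<I$ such that $L=2^kh$ satisfies
$$\int_{Q(0,3L)}|U|\le CL^{n+1}/I.$$
We discard points of $\bar z\cap Q(0,2L)$ in three steps.

First discard those with $C_1\Lambda(z)>q$. There are at most $\varepsilon L^n/3$ of them.

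By Lemma 2, the sum of $\max\{a_q(z),0\}$ over the other points is at most $C(L^n+L^{n+1}/I)$. Next discard those with $a_q(z)>c_*L$. Their number is at most $C(1/L+1/I)L^n/c_*$. We fix $I$ and $h_1$ so large that this is at most $\varepsilon L^n/3$.

The $J$ open intervals $(c_0\varepsilon^{j+1}L,\ c_0\varepsilon^jL)$, $0\le j<J$, are disjoint. There are at most $qC_2L^n$ numbers $a_m(z)$ with $m<q$ and $z\in\bar z\cap Q(0,2L)$. So one interval, say $(\varepsilon cL,cL)$, contains at most $\varepsilon L^n/3$ of them. Finally discard the corresponding points.

Let $z$ be a remaining point with $|g(z)|\le\delta$. Then $a_0(z)\ge cL$, while $a_q(z)\le c_*L\le\varepsilon cL$, and no intermediate term lies in $(\varepsilon cL,cL)$. Hence $a_m(z)\ge cL$ and $a_{m+1}(z)\le\varepsilon cL$ for some $m<q$. All derivatives of order at most $m$ are then bounded by $\delta$ at $z$, and one of order $m+1$ has modulus at least $\delta^\varepsilon$. This gives (4.5). □

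## §5. A Probability Inequality

**Lemma 3.** *Let $\varphi$ be a real $C^2$ function with $|\partial_i^2\varphi|\le B$, and let $v$ be uniform on $[0,r]^n$. For $\eta>0$ and $0<\gamma\le1$,*
$$\mathrm{Prob}\big\{|\varphi(v)|\le\eta,\ |\partial_i\varphi(v)|\ge\gamma\big\}\le4(2B+1/r)\,\eta/\gamma^2.$$

**Proof.** Fix all coordinates but the $i$-th. Cut $[0,r]$ into at most $2Br/\gamma+1$ intervals of length at most $\gamma/(2B)$. On an interval that meets the event, $|\partial_i\varphi|\ge\gamma/2$ throughout. The part of it where $|\varphi|\le\eta$ thus has length at most $4\eta/\gamma$. Add these lengths and divide by $r$. □

Now assume the hypotheses of Theorem 2, and suppose that $\|g\|_\infty\le1$ on $\mathcal G$. Write $D=D^-(\bar x)$ and $d=d(\mathcal G)+d(W)$. Fix $0<\varepsilon<1/10$ with
$$(1-4\varepsilon)(D-2\varepsilon)\ge d+3\varepsilon.\tag{5.1}$$
Choose $c_0\le1$ so that, for every $c\le c_0$, the inner upper limits in (3.1) for $\mathcal G$ and $W$ have sum less than $d+\varepsilon$.

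Let $R=r+\sup_{w\in W}\|w\|$. All families $\bar x+u$ with $\|u\|\le R$ have a common bound $N_0$ on the number of points in a unit cube. Take $q,I,J$ from Proposition 1.

Let the $v_x$ be independent and uniform on $[0,r]^n$. For $p\in\mathbb Z^n$ and a positive integer $h$, let $\mathcal B(p,h)$ be the event that there are $g\in\mathcal G$, $w\in W$ and $p'\in Q(p,1)$ with
$$|g(p')|\ge e^{-h},\qquad|g(x+w_x+v_x)|<e^{-2^Ih}\quad\text{for all }x\in\bar x\cap Q(p,2^Ih).\tag{5.2}$$
This event depends on finitely many of the $v_x$. It is a union of open sets, hence open.

**Proposition 2.** *There is $b>0$ such that, for all sufficiently large $h$ and all $p\in\mathbb Z^n$,*
$$\mathrm{Prob}\,\mathcal B(p,h)\le\exp\{-bh^{n+1}\}.$$

**Proof.** All lower bounds imposed on $h$ below are independent of $p$. For each of the $IJ$ choices in (4.4), put $X=\bar x\cap Q(p,L)$. For large $h$,
$$(D-\varepsilon)L^n\le\#X\le CL^n.$$
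Fix in advance a smallest $\delta$-net of $\mathcal G$ on $Q(p,L+2R+2)$ and a smallest $\delta$-net of $W$ on $Q(p,L)$. Only finitely many values of $c$ occur, and the ratio of the two sides tends to one. So for large $h$ the number of pairs $(g',w')$ from the two nets is at most
$$\delta^{-(d+\varepsilon)L^n}.\tag{5.3}$$

Suppose that (5.2) holds, and put $z_x=x+w_x+v_x$. Apply Proposition 1 at $p'$ to obtain $L$, $c$ and $\delta$. For $x\in X$ we have $z_x\in Q(p',2L)$ and $|g(z_x)|\le\delta$. Hence (4.5) holds at $z_x$ for all but $\varepsilon L^n$ of these $x$. Choose $g'$ and $w'$ from the nets, within $\delta$ of $g$ and $w$.

The derivatives of $g'$ are also close to those of $g$. To see this, fix an integer $m>q/\varepsilon$. By (4.1), the Taylor polynomial of $g-g'$ at $z_x$ of degree $m-1$ is bounded by $C\delta$ on $Q(z_x,\delta^{1/m})$. Rescaling this cube and using the equivalence of norms on polynomials, we get
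$$|\partial^\beta(g-g')(z_x)|\le C\delta^{1-|\beta|/m}\le C\delta^{1-\varepsilon},\qquad|\beta|\le q.$$
Replacing $w_x$ by $w'_x$ changes these derivatives of $g'$ by at most $C\delta$. For large $h$, (4.5) therefore implies the following event $E_x$: for some $|\beta|<q$ and some $i$,
$$|\partial^\beta g'(x+w'_x+v_x)|\le C\delta^{1-\varepsilon},\qquad|\partial_i\partial^\beta g'(x+w'_x+v_x)|\ge\tfrac12\delta^\varepsilon.$$

Now fix $L,c,g',w'$. The events $E_x$, $x\in X$, are independent. By Lemma 3, each has probability at most $C\delta^{1-3\varepsilon}\le\delta^{1-4\varepsilon}$ when $h$ is large. The probability that all but $\varepsilon L^n$ of them occur is at most
$$2^{\#X}\,\delta^{(1-4\varepsilon)(D-2\varepsilon)L^n}.$$
For large $h$ we have $2^{\#X}\le\delta^{-\varepsilon L^n}$. Multiplying by (5.3) and using (5.1) gives the bound $\delta^{\varepsilon L^n}=\exp\{-\varepsilon cL^{n+1}\}$. It remains to sum over the $IJ$ choices of $L$ and $c$. □

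## §6. Choosing the Sampling Set

A random set cannot be expected to be stable everywhere, because rare local configurations occur somewhere; compare [3]. We avoid them with the Lovász local lemma [2, Lemma 5.1.1], in the following form.

*Consider finitely many events $B_i$, each determined by some of a family of independent variables. Write $j\sim i$ if $j\ne i$ and the two events share a variable. If there are numbers $0<\omega_i<1$ with $\mathrm{Prob}\,B_i\le\omega_i\prod_{j\sim i}(1-\omega_j)$, then with positive probability none of the events occurs.*

**Proof of Theorem 2.** Multiplying $\mathcal G$ by a constant changes neither its rate nor, after adjusting $A$ and $h_0$, property (3.3). So we may assume $\|g\|_\infty\le1$ on $\mathcal G$.

(a) Consider the events $\mathcal B(p,h)$ with $p\in\mathbb Z^n$ and integers $h\ge h_0$. Give $\mathcal B(p,h)$ the weight $e^{-h}$. For a given $h'$, it shares variables with at most
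$$\big(2^I(h+h')+1\big)^n\le Ch^n(h')^n$$
of the events with parameter $h'$. Since $1-\omega\ge e^{-2\omega}$ for $0\le\omega\le1/2$, the product in the local lemma is at least
$$\exp\Big\{-2Ch^n\sum_{h'\ge h_0}(h')^ne^{-h'}\Big\}\ge e^{-h^n},$$
provided $h_0$ is large. Increasing $h_0$, Proposition 2 gives $\mathrm{Prob}\,\mathcal B(p,h)\le e^{-h}e^{-h^n}$.

Thus any finite number of these events can be avoided. Their complements are closed in the compact space $\prod_{x\in\bar x}[0,r]^n$, so some $v$ avoids all of them.

Put $A=2^{I+2}$, and assume as we may that $h_0\ge R+1$. Let $g\in\mathcal G$, $w\in W$, $p'\in\mathbb R^n$, and let $h\ge h_0$ be real. Suppose that $|g|\le e^{-Ah}$ on $(\bar x+w+v)\cap Q(p',Ah)$. Choose $p\in\mathbb Z^n$ with $p'\in Q(p,1)$. The second condition in (5.2) then holds with $\lceil h\rceil$ in place of $h$. Since $\mathcal B(p,\lceil h\rceil)$ does not occur, $|g(p')|<e^{-h}$. This is (3.3).

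(b) A nonzero $g$ is analytic, so it is nonzero somewhere in $Q(0,1)$. If it vanishes on $\bar x+w+v$, then $\mathcal B(0,h)$ occurs for all large $h$. By Proposition 2 this has probability zero. □

**Proof of Theorem 1.** Apply Theorem 2 with $\mathcal G=\mathcal M-\mathcal M$ and $W=\{0\}$, and use (3.2) and (3.4). □

**Proof of Corollary 1.** By Hoeffding's inequality, all $m$ averages are within $s$ of the values of $f^*$ with probability at least $1-2me^{-ks^2/(2M^2)}=1-\delta$. Then $f^*$ fits the data, and any other fit $f$ satisfies $|f-f^*|\le2s$ at the sample points. Define $h$ by $e^{-Ah}=2s+1/k$, so that $Ah\le\log k$. If $h\ge h_0$, apply (3.3). Otherwise the estimate follows from the boundedness of $\mathcal M$. □

## §7. Estimating the Entropy Rate

We use cutoff functions of Ehrenpreis type; see [9, Section 1.4]. Call a sequence of smooth functions $\phi_N$ *admissible* if they are supported in a fixed compact set and, for some $B$,
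$$|\partial_i^m\phi_N|\le B(BN)^m,\qquad0\le m\le N,\quad1\le i\le n.\tag{7.1}$$
To construct such sequences, take a smooth even probability density supported in a small cube about the origin. Shrink it by the factor $N$, and let $\omega_N$ be the $N$-fold convolution power of the result. Then $\omega_N$ is supported in the original cube. Placing each derivative on a different factor shows that $1_E*\omega_N$ is admissible for every bounded measurable $E$.

**Lemma 4.** *Let $\phi_N$ be admissible, let $\varepsilon>0$, and put $N=\lfloor\varepsilon L/(eB)\rfloor$. There are $C,c_1>0$ such that, for large $L$, the inverse Fourier transform satisfies*
$$\|\check\phi_N\|_{C^1}\le C,\qquad\|\check\phi_N\|_1\le CL^n,\qquad|\check\phi_N(x)|\le e^{-c_1L}|x|_\infty^{-n-1}\quad\text{for }|x|_\infty\ge\varepsilon L.$$

**Proof.** The first bound holds because the $\phi_N$ are uniformly bounded and have a fixed support. Integrating by parts $N$ times in the direction of the largest coordinate of $x$ gives
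$$|\check\phi_N(x)|\le C(BN/|x|_\infty)^N\le Ce^{-N}(\varepsilon L/|x|_\infty)^N.$$
This gives the third bound. The second follows from the other two. □

When several admissible sequences are used together, we take a common $B$. In the next statement (3.1) is also applied to complex functions.

**Proposition 3.** *Let $S$ be compact. The complex functions bounded by one with spectrum in $S$ have entropy rate at most $2\nu(S)$. If $S=-S$, the real ones have rate at most $\nu(S)$.*

**Proof.** Fix $0<\varepsilon<1/4$. Choose $s$ so small that the cubes $R_1,\dots,R_M$ of the grid $s\mathbb Z^n$ which meet $S+Q(0,2s)$ have total volume at most $|S|+\varepsilon$. Take $\omega_N$ supported in $Q(0,\varepsilon s)$, with $N$ as in Lemma 4.

The functions $\phi_j=1_{R_j}*\omega_N$ add up to one near $S$. Thus $f=\sum_jf_j$, where $f_j=f*\check\phi_j$ is bounded by $CL^n$. The spectrum of $f_j$ lies in the cube concentric with $R_j$ of side $(1+\varepsilon)s$.

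Let $R_j'$ be the concentric cube of side $(1+3\varepsilon)s$, and put $\chi_j=1_{R_j'}*\omega_N$. This function equals one near the spectrum of $f_j$ and is supported in the concentric cube of side $(1+4\varepsilon)s$. With $H=2\pi/((1+4\varepsilon)s)$, Poisson summation gives the oversampled Shannon series
$$f_j(x)=H^n\sum_{t\in H\mathbb Z^n}f_j(t)\,\check\chi_j(x-t).$$
By Lemma 4, the terms with $t\notin Q(p,(1+2\varepsilon)L)$ contribute at most $CL^ne^{-c_1L}$ on $Q(p,L)$. Over all $j$, the number of remaining terms is
$$m\le M\big((1+2\varepsilon)L/H+1\big)^n\le(\nu(S)+C'\varepsilon)L^n$$
for large $L$, where $C'$ does not depend on $\varepsilon$.

For $c<c_1$, round the real and imaginary parts of the $m$ coefficients to multiples of $e^{-cL}L^{-n-1}$. This gives an $e^{-cL}$-net whose cardinality has logarithm at most $2m(cL+O(\log L))$. Letting $\varepsilon\to0$ proves the first assertion.

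If $S=-S$ and $f$ is real, the cubes come in pairs $R,-R$, and the corresponding functions $f_j$ are complex conjugates. Only half of the coefficients need to be recorded. □

To describe pulses of variable shape, let $\mu_\theta$, $\theta\in[0,1]^k$, be real measures on $Q(0,1)$ of uniformly bounded total variation, with
$$\Big|\int\varphi\,d\mu_\theta-\int\varphi\,d\mu_{\theta'}\Big|\le C|\theta-\theta'|\,\|\varphi\|_{C^1}.\tag{7.2}$$

**Proposition 4.** *Let $\psi$ be a filter, and fix $\rho$ and $L_0$. Let $\mathcal M$ consist of all functions*
$$f=\sum_{t\in\bar t}(\psi*\mu_{\theta_t})(\cdot-t),$$
*where the $\theta_t$ are arbitrary and $\bar t$ is any set with at most $\rho L^n$ points in each cube of side $L\ge L_0$. Then $\mathcal M$ is a class and $d(\mathcal M)\le(n+k)\rho$. If $\bar t$ is fixed and the $\theta_t$ are restricted to a finite set, the rate is zero.*

**Proof.** The function $\psi$ is the convolution of itself with a Schwartz function, so
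$$\sum_{l\in\mathbb Z^n}\ \sup_{Q(l,1)}|\psi|<\infty.\tag{7.3}$$
Hence the series converge and $\mathcal M$ satisfies Standing Hypothesis 1.

Let $Z$ be the compact null set off which $\hat\psi$ is analytic, and fix $0<\varepsilon<1$. Choose an admissible sequence $\phi_N$ equal to one on a fixed neighborhood of $Z$ and supported in a fixed compact set $Z'$ with $\nu(Z')\le\varepsilon$. Outside that neighborhood, analyticity and compactness give $|\partial_i^m\hat\psi|\le C^{m+1}m!$. By Leibniz' rule, $(1-\phi_N)\hat\psi$ is admissible too. Let $\psi_N$ be its inverse Fourier transform, with $N$ as in Lemma 4. Then
$$f=f*\check\phi_N+\sum_{t\in\bar t}(\psi_N*\mu_{\theta_t})(\cdot-t).$$

The first term has spectrum in $Z'$ and is bounded by $CL^n$. By Proposition 3, for small $c$ and large $L$ these terms have an $\frac13e^{-cL}$-net on $Q(p,L)$ whose cardinality has logarithm at most $3\varepsilon cL^{n+1}$.

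In the sum, the centers outside $Q(p,(1+3\varepsilon)L)$ contribute at most $Ce^{-c_1L}$ on $Q(p,L)$. At most $\rho(1+3\varepsilon)^nL^n$ centers remain. Each remaining term is determined by $n+k$ numbers in intervals of length $O(L)$. By Lemma 4 and (7.2), it is a Lipschitz function of them, with a constant independent of $L$.

Round these numbers to multiples of $e^{-cL}L^{-n-1}$, and record how many centers there are. For $c<c_1$ this gives a $\frac23e^{-cL}$-net for the sums, whose cardinality has logarithm at most
$$(n+k)\rho(1+3\varepsilon)^nL^n\big(cL+O(\log L)\big).$$
Combining the two nets and letting $\varepsilon\to0$ proves the bound. In the finite case the remaining sum has only $e^{O(L^n)}$ possible values, which contribute nothing to (3.1). □

Examples 1 and 3 correspond to $\mu_\theta=(2\theta-1)\delta_0$, and Example 2 to $n=2$, $k=5$. Example 4 follows from Proposition 3, since $\big||f|^2-|f'|^2\big|\le2|f-f'|$ on the unit ball.

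## §8. Rich Data and the Space of Sampling Sets

We need a known fact on localized matrices; see [22], and also [1, 7].

*Let $\bar x$ and $\bar t$ be relatively separated. Suppose that $|T_{x,t}|\le\Theta(x-t)$, where $\sum_{l\in\mathbb Z^n}\sup_{Q(l,1)}\Theta<\infty$. If $T:\ell^p(\bar t)\to\ell^p(\bar x)$ is bounded below for one $p\in[1,\infty]$, then it is bounded below for all such $p$.*

By (7.3), this applies to $K_{\bar t,\bar t}$ and to $K_{\bar x+u,\bar t}$.

**Proof of Theorem 3.** Choose $\rho'>\rho$ with $(n+1)\rho'<D^-(\bar x)$. For each positive integer $m$, let $\mathcal M_m$ be the class of Proposition 4 with $\mu_\theta=(2\theta-1)\delta_0$, density $\rho'$ and $L_0=m$. Let $\mathcal O_m$ be the set of $u\in\mathcal U$ such that
$$\inf\big\{\|f\|_{\bar x+u}:\ f\in\mathcal M_m,\ \|f\|_\infty\ge1/m\big\}>0.$$
This set is open, because the functions of $\mathcal M_m$ have uniformly bounded gradients. It is dense by Proposition 4, (3.4) and Theorem 2 with $W$ a single point. By Baire's theorem, $\bigcap_m\mathcal O_m$ is a dense $G_\delta$. Let $u$ belong to it.

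Take $\bar t$ as in the statement. The matrix $K_{\bar t,\bar t}$ is bounded below on $\ell^2$, hence on $\ell^\infty$. For large $m$, therefore, every $f=\sum a_t\psi(\cdot-t)$ with real coefficients and $\|a\|_\infty=1$ lies in $\mathcal M_m$ and satisfies
$$\|f\|_\infty\ge\|K_{\bar t,\bar t}\,a\|_\infty\ge1/m.$$
Since $u\in\mathcal O_m$, the matrix $K_{\bar x+u,\bar t}$ is bounded below on $\ell^\infty$, hence on $\ell^2$. □

The next lemma is a standard way to pass from the uniform norm to $L^2$; see [18].

**Lemma 5.** *Let $S,S'$ be compact and symmetric, with $S$ in the interior of $S'$, and let $\bar z$ be relatively separated. Suppose that $\|g\|_\infty\le C\|g\|_{\bar z}$ for all real $g$ with spectrum in $S'$ that tend to zero at infinity. Then $\bar z$ is a sampling set for $PW_S$.*

**Proof.** Choose a real Schwartz function $\varphi$ with $\varphi(0)=1$ and $S+\operatorname{supp}\hat\varphi\subset S'$. For real $f\in PW_S$, the hypothesis applied to $f\varphi(\cdot-p)$ gives
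$$f(p)^2\le C^2\sum_{z\in\bar z}f(z)^2\varphi(z-p)^2.$$
Integrate in $p$. For complex $f$, take real and imaginary parts. □

**Proof of Theorem 4.** Every $f\in PW_S$ is reproduced by convolution with a fixed Schwartz function. The Cauchy–Schwarz inequality then gives $\sum_l\sup_{Q(l,1)}|\nabla f|^2\le C\|f\|_2^2$. So for fixed $u$ and $\|u'-u\|\le1$,
$$\sum_{x\in\bar x}|f(x+u_x)-f(x+u'_x)|^2\le C\|u-u'\|^2\|f\|_2^2.\tag{8.1}$$
Thus $\mathcal R$ is open.

Choose $S'$ as in Lemma 5 with $\nu(S')<D^-(\bar x)$. Let $\mathcal G$ be the class of real functions bounded by one with spectrum in $S'$. A bounded finite dimensional set $W\subset\mathcal U$ has covering numbers polynomial in $1/\delta$, so $d(W)=0$. By Proposition 3 and Theorem 2 there are arbitrarily small $v$ such that every $\bar x+w+v$, $w\in W$, controls $\mathcal G$. Applying (3.4) to $g/\|g\|_\infty$ gives the hypothesis of Lemma 5. Hence $W+v\subset\mathcal R$.

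Let $\gamma$ be a continuous map from a sphere of any finite dimension into $\mathcal R$. Its image has positive distance from the complement of $\mathcal R$. Approximate $\gamma$, by a partition of unity, by a map $\gamma'$ with values in a finite dimensional subspace. Let $W$ be the convex hull of the image of $\gamma'$, and choose a small $v$ with $W+v\subset\mathcal R$.

The straight line homotopy from $\gamma$ to $\gamma'+v$ stays in $\mathcal R$, and $\gamma'+v$ contracts inside $W+v$. So $\mathcal R$ is nonempty, path connected, and has trivial homotopy groups. An open subset of a Banach space with these properties is contractible [19]. □

## §9. Sharpness

Lemma 5 and Landau's theorem have the following consequence. Let $S$ be a symmetric finite union of cubes. If $\|g\|_\infty\le C\|g\|_{\bar z}$ for all real $g$ with spectrum in $S$ that tend to zero at infinity, then
$$D^-(\bar z)\ge\nu(S).\tag{9.1}$$
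To see this, exhaust the interior of $S$ by compact symmetric sets.

**Example 5** (the factor 2). Let $S_1,S_2$ be disjoint symmetric finite unions of closed cubes, with $\nu(S_1)=\nu(S_2)=\rho$. Let $\mathcal M$ consist of the real functions bounded by one whose spectrum lies in $S_1$ or lies in $S_2$. By (3.2) and Proposition 3, $d(\mathcal M)\le\rho$.

Every bounded real $g$ with spectrum in $S_1\cup S_2$ splits as $g_1-g_2$, where $g_i$ has spectrum in $S_i$ and $\|g_i\|_\infty\le C\|g\|_\infty$. Thus $\mathcal M-\mathcal M$ contains a ball of such functions. By homogeneity and (9.1), any relatively separated family satisfying (3.5) has $D^-\ge2\rho$. So no smaller factor is possible in Theorem 1.

**Example 6** (the Hölder exponent). Let $S$ be a symmetric cube. The real functions with spectrum in $S$ that tend to zero at infinity form a separable space in the uniform norm. Let $(f_j)$ be dense in its unit ball, and put
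$$\mathcal M=\{0\}\cup\{2^{-j}f_j:\ j\ge1\}.$$
The covering numbers are $O(\log(1/\delta))$, so $d(\mathcal M)=0$. But (3.5) with $\alpha=1$ would give $\|f_j\|_\infty\le C\|f_j\|_{\bar z}$ for all $j$, and then (9.1). Hence the estimate in Theorem 1 cannot in general be Lipschitz.

**Example 7** (the order of limits). Let $n=1$, and let $\mathcal M$ be the real $L^2$ unit ball of $PW_{[-\pi,\pi]}$. For fixed $\delta$, each member exceeds $\delta/2$ in modulus on a bounded number of the intervals $[l,l+1]$. Thus $\log\mathcal N(\mathcal M,Q(p,L),\delta)=O_\delta(\log L)$, and the entropy per unit length is zero at every fixed accuracy.

On the other hand, the canonical product over a bounded perturbation of $2\mathbb Z$ has type $\pi/2$ and at most polynomial growth on $\mathbb R$ [15]. Multiplying it by a suitable real Schwartz function of small bandwidth gives a nonzero member of $\mathcal M$ that vanishes on the perturbed set. So Theorem 1 fails if the accuracy in (3.1) is held fixed as $L\to\infty$.

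## References

[1] A. Aldroubi, A. Baskakov, and I. Krishtal, Slanted matrices, Banach frames, and sampling, J. Funct. Anal. **255** (2008), 1667–1691.

[2] N. Alon and J. H. Spencer, The Probabilistic Method, 4th ed., Wiley, 2016.

[3] R. F. Bass and K. Gröchenig, Random sampling of bandlimited functions, Israel J. Math. **177** (2010), 1–28.

[4] M. Bownik and J. T. van Velthoven, On exponential frames near the critical density, arXiv:2411.19562.

[5] F. Cucker and S. Smale, On the mathematical foundations of learning, Bull. Amer. Math. Soc. **39** (2002), 1–49.

[6] P. K. Friz and J. C. Robinson, Parametrising the attractor of the two-dimensional Navier–Stokes equations with a finite number of nodal values, Physica D **148** (2001), 201–220.

[7] K. Gröchenig, J. Ortega-Cerdà, and J. L. Romero, Deformation of Gabor systems, Adv. Math. **277** (2015), 388–425.

[8] Y. Gutman and A. Śpiewak, Metric mean dimension and analog compression, IEEE Trans. Inform. Theory **66** (2020), 6977–6998.

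[9] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer-Verlag, 1983.

[10] L. Hörmander, Notions of Convexity, Birkhäuser, 1994.

[11] B. R. Hunt and V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, Nonlinearity **12** (1999), 1263–1275.

[12] A. N. Kolmogorov and V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk **14** (1959), no. 2, 3–86.

[13] I. Kukavica and J. C. Robinson, Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem, Physica D **196** (2004), 45–66.

[14] H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. **117** (1967), 37–52.

[15] B. Ya. Levin, Lectures on Entire Functions, Amer. Math. Soc., 1996.

[16] E. Lindenstrauss and B. Weiss, Mean topological dimension, Israel J. Math. **115** (2000), 1–24.

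[17] Y. M. Lu and M. N. Do, A theory for sampling signals from a union of subspaces, IEEE Trans. Signal Process. **56** (2008), 2334–2345.

[18] A. Olevskii and A. Ulanovskii, Functions with Disconnected Spectrum, Amer. Math. Soc., 2016.

[19] R. S. Palais, Homotopy theory of infinite dimensional manifolds, Topology **5** (1966), 1–16.

[20] J. L. Romero, A. Ulanovskii, and I. Zlotnikov, Sampling in the shift-invariant space generated by the bivariate Gaussian function, arXiv:2306.13619.

[21] T. Sauer, J. A. Yorke, and M. Casdagli, Embedology, J. Statist. Phys. **65** (1991), 579–616.

[22] C. E. Shin and Q. Sun, Stability of localized operators, J. Funct. Anal. **256** (2009), 2417–2439.

[23] S. Smale and D. X. Zhou, Shannon sampling and function reconstruction from point values, Bull. Amer. Math. Soc. **41** (2004), 279–305.

[24] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. **12** (2002), 553–583.

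[25] M. Vetterli, P. Marziliano, and T. Blu, Sampling signals with finite rate of innovation, IEEE Trans. Signal Process. **50** (2002), 1417–1428.

[26] Y. Wu and S. Verdú, Rényi information dimension: fundamental limits of almost lossless analog compression, IEEE Trans. Inform. Theory **56** (2010), 3721–3748.
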